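\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\g{{\bf g}}
\def\bv{{\bf v}}
\def\bd{{\bf d}}
\def\cX{{\cal X}}
\def\cU{{\cal U}}
\def\cK{{\cal K}}
\DeclareMathOperator{\Sch}{Sch}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp bounds on the ground state energies of Hopfield models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study the largest and the smallest length of a signed sum of the columns of an $\alpha n\times n$ Gaussian matrix. After scaling, these converge to the ground state energies $e_+(\alpha)$ and $e_-(\alpha)$ of the positive and the negative Hopfield form. We prove that $e_+(\alpha)^2=\alpha+2b(\alpha)\sqrt\alpha+2/\pi$, where $b$ is nondecreasing, starts at an explicit constant $\kappa\approx0.76276$, and tends to the Sherrington--Kirkpatrick constant $\xi_{SK}\approx0.76317$. This gives $e_+$ in closed form to within about $4\cdot10^{-4}$ for every $\alpha$. For the negative form we replace the constant $\sqrt{2/\pi}$ in Stojnic's lower bound by the optimal constant $\xi_{SK}$. The bounds come from an exact description of the energies as the largest and the smallest distance from $\sqrt\alpha$ to one fixed subset of $L^2[0,1]$, and a quadratic time algorithm approaches both distances. The description holds for the positive form at every $\alpha$. For the negative form it holds when $\alpha\ge25$ and fails when $\alpha\le1/8$.

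\vspace*{0.25in} \noindent {\bf Index Terms: Hopfield models; ground-state energy; stochastic control}.

\section{Introduction}
\label{sec:intro}

The Hopfield model \cite{Hop82} stores $m$ patterns of length $n$ as the rows of a matrix $H$. Up to a constant, it gives a state $\x\in\cX=\{-\frac1{\sqrt n},\frac1{\sqrt n}\}^n$ the energy $\|H\x\|_2^2$. Throughout, $H$ has i.i.d.\ standard normal entries and $m=\lfloor\alpha n\rfloor$ with $\alpha>0$ fixed. For a sign $s=\pm1$ and $\beta>0$ the free energy is
\begin{equation}
f_s(\alpha,\beta)=\lim_{n\to\infty}\frac1n\log\Big(2^{-n}\sum_{\x\in\cX}e^{s\beta\|H\x\|_2^2/2}\Big).
\end{equation}
The ground state energies of the positive and the negative Hopfield form are
\begin{equation}
e_+(\alpha)=\lim_{n\to\infty}\frac{\max_{\x\in\cX}\|H\x\|_2}{\sqrt n},\qquad
e_-(\alpha)=\lim_{n\to\infty}\frac{\min_{\x\in\cX}\|H\x\|_2}{\sqrt n}.\label{eq:defe}
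\end{equation}
These limits exist in probability \cite{OAI}. Both optima in (\ref{eq:defe}) are $1$-Lipschitz in $H$, so their scaled expectations converge too. Comparing a sum with its largest term gives
\begin{equation}
\tfrac12s\beta e_s^2-\log2\le f_s\le\tfrac12s\beta e_s^2.\label{eq:sandwich}
\end{equation}

Let $A$ be an $n\times n$ GOE matrix with off-diagonal variance one. The ground state energy of the Sherrington--Kirkpatrick (SK) model is $\xi_{SK}=\lim_nE\max_{\x\in\cX}\x^TA\x/(2\sqrt n)$. Numerically $\xi_{SK}\approx0.763167$ \cite{SO08}; no proof below uses this value. From the comparison inequalities of Slepian and Gordon, Stojnic \cite{Sto13} obtained
\begin{equation}
\sqrt\alpha+\xi_{SK}\le e_+(\alpha)\le\sqrt\alpha+\sqrt{2/\pi},\qquad e_-(\alpha)\ge\sqrt\alpha-\sqrt{2/\pi}.\label{eq:old}
\end{equation}
He also reported numerical evidence that $e_+$ drifts from one of its two bounds to the other as $\alpha$ grows. The SK limit at large $\alpha$ goes back to Zhao \cite{Zhao}.

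For $\alpha=1$ the bounds were later improved to $e_+\le1.7832$ and $e_-\ge0.3202$ \cite{StoLift}. Numerical evaluation of a few levels of fully lifted random duality gave $1.7788$ and $0.3279$ \cite{StoFl}, and the algorithm of \cite{StoClup} reaches about $1.77$ and $0.33$ in experiments. In 2026 the free energy was identified, for the positive form in \cite{CCM,ABCHIM} and for both forms in \cite{OAI}. Those formulas are infinite dimensional variational problems built on the Parisi equation, and the ground state energy is a further limit $\beta\to\infty$ of their values. Our aim is to say what that limit is.

Put $\kappa=\frac2\pi\int_0^{\pi/2}\sqrt{\cos t}\,dt=0.762759\ldots$. We prove that for every $\alpha>0$
\begin{align}
\sqrt{\alpha+2\kappa\sqrt\alpha+2/\pi}\ \le\ &e_+(\alpha)\ \le\ \sqrt{\alpha+2\xi_{SK}\sqrt\alpha+2/\pi},\label{eq:newpos}\\
\sqrt\alpha-\xi_{SK}\ \le\ &e_-(\alpha)\ \le\ \sqrt{\alpha-2\xi_{SK}\sqrt\alpha+2/\pi}.\label{eq:newneg}
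\end{align}
In each of the four bounds the constant $\kappa$ or $\xi_{SK}$ is the best possible. The two sides of (\ref{eq:newpos}) differ by less than $\xi_{SK}-\kappa\approx0.0004$, against $0.035$ in (\ref{eq:old}). At $\alpha=1$ they are approximately $1.77824$ and $1.77847$. We also prove that $e_+(\alpha)-\sqrt\alpha$ is strictly decreasing, which confirms the drift observed in \cite{Sto13}.

Behind these bounds is an exact formula. Let $W$ be a Brownian motion. Let $\cU$ be the set of processes $(u_t)_{0\le t\le1}$, progressively measurable for the filtration of $W$, such that $Eu_t^2=1$ for almost every $t$ and $|\int_0^1u\,dW|=1$ almost surely. Let
\begin{equation}
\cK=\{t\mapsto Eu_t:\ u\in\cU\},\qquad
d_+(\alpha)=\sup_{k\in\cK}\|\sqrt\alpha+k\|,\qquad d_-(\alpha)=\inf_{k\in\cK}\|\sqrt\alpha+k\|,
\end{equation}
where $\|\cdot\|$ is the norm of $L^2[0,1]$. The set $\cK$ does not depend on $\alpha$, equals $-\cK$, and consists of functions bounded by one. We show that
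\begin{equation}
e_+=d_+\ \text{ for all }\alpha,\qquad e_-=d_-\ \text{ for }\alpha\ge25,\qquad e_-<d_-\ \text{ for }\alpha\le1/8,\label{eq:exact}
\end{equation}
and that $d_\pm$ are reached to any fixed accuracy in time $O(n^2)$.

The proofs use three recent results, which we state in Section \ref{sec:posub}: the free energy formula of \cite{OAI}, a concavity theorem of Chen, Issa and Mourrat \cite{CIM}, and the shape inequalities with which Lopatto \cite{Lop} excluded gaps from the Parisi measure of the SK model. Our gap argument follows his, and identity (\ref{eq:identity}) below is a rearrangement of his covariance identity. He needs only the sign of the covariances. The negative form needs a quantitative estimate, which is Lemma \ref{lem:sch}. The class $\cU$ and the idea of building a solution from orthogonal increments come from \cite{Subag,Mon,AMS}. Control descriptions of what such algorithms achieve for rectangular matrices appear in \cite{MZ,HSS}. What (\ref{eq:exact}) adds is the comparison with the true optimum.

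Section \ref{sec:pos} treats the positive form and ends with Theorem \ref{thm:pos}. Section \ref{sec:neg} treats the negative form and ends with Theorem \ref{thm:neg}. Section \ref{sec:alg} analyzes the algorithm and does not depend on the two sections before it. Section \ref{sec:conc} lists what remains open.

\section{Positive Hopfield form}
\label{sec:pos}

We first show that $e_+\le d_+$. We then add the reverse inequality and derive (\ref{eq:newpos}) from the geometry of $\cK$.

\subsection{Upper-bounding ground state energy of the positive Hopfield form}
\label{sec:posub}

The sign $s$ is kept general in this subsection, so that Section \ref{sec:neg} can use the same argument.

Let $\nu$ be a compactly supported probability measure on $[0,\infty)$ and let $\gamma(t)=\nu([0,t])$. Let $\Phi$ solve the Parisi equation
\begin{equation}
\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad \Phi(t,x)=\log\cosh x-t/2\quad\text{for }t\ge\max\supp\nu.
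\end{equation}
Put $B=\Phi_x$ and $C=\Phi_{xx}$, and let $dX_t=\gamma(t)B(t,X_t)dt+dW_t$ with $X_0=0$. Inside expectations and stochastic differentials, functions are evaluated at $(t,X_t)$. Put $\Gamma(t)=EB^2$.

The following facts are standard; see \cite{AC} and \cite[Section 2]{Lop}. The function $\Phi$ is even in $x$, its $x$-derivatives of positive order are bounded and continuous, $|B|<1$, and $C>0$. For $\nu$ supported in a fixed interval, $\Phi$ and $\Gamma$ depend continuously on $\nu$, for weak convergence of $\nu$ and uniform convergence on that time interval. It\^o's formula gives
\[
dB=C\,dW,\qquad dC=-\gamma C^2dt+C_x\,dW,\qquad dC_x=-3\gamma CC_x\,dt+C_{xx}\,dW.
\]
Hence $\Gamma(0)=0$, and $\Gamma'=EC^2$ is positive and continuous. On an open interval where $\gamma$ is constant,
\begin{equation}
\Gamma''=E(C_x^2-2\gamma C^3),\qquad \Gamma'''=E(C_{xx}^2-12\gamma CC_x^2+6\gamma^2C^4).\label{eq:gammader}
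\end{equation}
Since $(EC)'=-\gamma\Gamma'$, and $C=1-B^2$ for large $t$, we also have
\begin{equation}
EC(t,X_t)=1-\int\Gamma(t\vee t')\,\nu(dt').\label{eq:EC}
\end{equation}
For large $t$ this gives $\Gamma'\ge(1-\Gamma)^2$. So $\Gamma$ maps $[0,\infty)$ onto $[0,1)$.

For a bounded nondecreasing $h:(0,1)\to[0,\infty)$, let $\ell(h)=\Phi(0,0)$, computed with $\nu$ equal to the law of $h$ under Lebesgue measure. For a probability measure $\mu$ on $[0,1]$ with distribution function $\zeta$ and quantile function $p$, let
\begin{equation}
D(q)=\int_q^1\zeta=1-\int(q\vee q')\,\mu(dq'),\qquad S(\mu)=\sup_h\Big(\ell(h)+\frac12\int_0^1ph\Big),\label{eq:DS}
\end{equation}
where the supremum is over nonnegative nondecreasing step functions. Finally, let
\begin{equation}
R_0(v)=\frac{s\alpha\beta}{1-s\beta v},\qquad v_*=\frac1{\beta(\sqrt\alpha+s)},\qquad R(v)=R_0(v\wedge v_*)+\frac1{v\wedge v_*}-\frac1v,\label{eq:R}
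\end{equation}
with $R(0)=R_0(0)$, and with $v_*=\infty$ if $s=-1$ and $\alpha\le1$. When $v_*$ is finite, $v_*^2R_0'(v_*)=1$. The function $R$ is the $R$-transform of the limiting spectral law of $s\beta H^TH/n$, extended past the spectral edge as in \cite{OAI}. For this matrix the main theorem of \cite{OAI} and its corollary on Gaussian patterns read as follows.

\begin{theorem}(\cite{OAI})\label{thm:OAI}
For all $\alpha,\beta>0$ and $s=\pm1$,
\[
f_s(\alpha,\beta)=\inf_\mu\Big(S(\mu)+\frac12\int_0^1R(D(q))\,dq\Big).
\]
\end{theorem}

\begin{theorem}(\cite[Propositions 2.4 and 2.5]{CIM})\label{thm:CIM}
Let $h$ take the values $0<h_0<\dots<h_j$ on consecutive intervals of fixed lengths $l_0,\dots,l_j$. Then $\ell(h)$ is concave in $(h_0,\dots,h_j)$, and $\partial\ell/\partial h_i=-\frac12l_i\Gamma(h_i)$.
\end{theorem}

As reported in \cite{CIM,OAI}, this concavity was also found by Ho. Approximation by step functions gives, for all bounded nondecreasing $h,\tilde h\ge0$ and with $\Gamma$ computed from $h$,
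\begin{equation}
\ell(\tilde h)\le\ell(h)-\frac12\int_0^1\Gamma(h)\,(\tilde h-h).\label{eq:tangent}
\end{equation}

\begin{theorem}(\cite[Propositions 3.1 and 4.1]{Lop})\label{thm:Lop}
Let $t>0$ lie in an open interval on which $\gamma$ is a positive constant. Write the density of $X_t$, which is smooth, even and positive, as $e^{\gamma\Phi-V}$. Put $z=-C_x/(2C)$ and $Q=z_x-\gamma C$. Then $z$ and $Q$ are bounded, and for $x\ge0$
\[
Q\ge0,\qquad (z^2+\gamma C-2Q)_x\ge0,\qquad V_{xx}\ge1/t,\qquad V_{xxx}\le0.
\]
\end{theorem}

Our first lemma concerns the Schwarzian derivative $\Sch\Gamma=\Gamma'''/\Gamma'-\frac32(\Gamma''/\Gamma')^2$.

\begin{lemma}\label{lem:sch}
Let $t$ be as in Theorem \ref{thm:Lop}. If $\Gamma''(t)\ge-\frac25\gamma\,\Gamma'(t)^{3/2}$, then $\Sch\Gamma(t)>0$.
\end{lemma}

\begin{proof}
Define the following functions of $x$:
\begin{gather*}
c=\gamma C,\qquad y=z^2,\qquad N=z-\gamma B+V_x,\qquad w=zN,\\
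\phi=2y-c,\qquad G=\tfrac12(y+c),\qquad J=G-Q,\qquad \Omega=N^2-V_{xx}.
\end{gather*}
The functions $z$ and $N$ are odd and the others are even. We have
\begin{equation}
z_x=Q+c,\quad N_x=Q+V_{xx},\quad c_x=-2zc,\quad G_x=zQ,\quad \phi_x=z(4Q+6c).\label{eq:ders}
\end{equation}
By Theorem \ref{thm:Lop}, on $[0,\infty)$ the functions $z$ and $N$ are nonnegative, and $z$, $N$, $w$, $-c$, $G$, $J$ and $-V_{xx}$ are nondecreasing.

Write $\bar F=\langle F\rangle=E(C^2F)/EC^2$, and let $[\cdot,\cdot]$ be the covariance under $\langle\cdot\rangle$. Since $C_x=-2zC$ and $C_{xx}=(4y-2Q-2c)C$, formula (\ref{eq:gammader}) becomes
\begin{equation}
\frac{\Gamma''}{2\Gamma'}=\bar\phi,\qquad \frac{\Gamma'''}{2\Gamma'}=\langle8y^2-32yc-8yQ+2Q^2+4cQ+5c^2\rangle.\label{eq:moments}
\end{equation}

\emph{Step 1: an identity.} The density of $\langle\cdot\rangle$ has Gaussian tails and logarithmic derivative $-(3z+N)$. Also $V_{xx}$ is bounded, so $N$ grows at most linearly. We may therefore apply $\langle F_x\rangle=\langle(3z+N)F\rangle$ to $F=z$, $zc$, $z^3$, $N$ and $N\phi$. This gives
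\begin{gather}
\bar Q=\bar y+\bar w+\bar\phi,\qquad \langle wc\rangle=\langle cQ+c^2-5yc\rangle,\qquad \langle wy\rangle=3\langle yQ+yc-y^2\rangle,\label{eq:ibp1}\\
\langle\Omega+3w-Q\rangle=0,\qquad [\phi,\Omega+3w-Q]=\langle w(4Q+6c)\rangle.\label{eq:ibp2}
\end{gather}
Consider the quadratic form
\begin{align*}
\Pi(y,c,Q,w)&=G^2-GJ+2J^2-cJ+2Jw-Gw+\tfrac12\phi(Q-3w)\\
&=\tfrac12y(y+c-Q)-cQ+2Q^2+w(2c-\tfrac52y-2Q).
\end{align*}
The second expression for $\Pi$, together with (\ref{eq:moments}), (\ref{eq:ibp1}) and $\bar c=2\bar y-\bar\phi$, gives
\[
\frac{\Gamma'''}{2\Gamma'}=\langle\Pi\rangle+\langle w(2Q+3c)\rangle,\qquad
\Pi(\bar y,\bar c,\bar Q,\bar w)=\bar y^2+2\bar y\bar\phi+\bar w(\bar y+\bar\phi)+3\bar\phi^2.
\]
The first expression writes $\langle\Pi\rangle-\Pi(\bar y,\bar c,\bar Q,\bar w)$ as a sum of covariances. Using (\ref{eq:ibp2}) we obtain
\begin{multline}
\tfrac12\Sch\Gamma=\bar y^2+2\bar y\bar\phi+\bar w(\bar y+\bar\phi)\\
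+[G,G]-[G,J]+2[J,J]+[2w-c,J]+\tfrac12[\phi,\Omega]-[G,w].\label{eq:identity}
\end{multline}

\emph{Step 2: the term $[G,w]$.} Fix $0\le x_1\le x_2$, and write $F_i=F(x_i)$ and $\Delta F=F_2-F_1$. By (\ref{eq:ders}),
\[
0\le\Delta G\le z_2\min(\Delta z,\Delta N).
\]
We split $\Delta w=N_2\Delta z+z_1\Delta N$. The first part satisfies $\Delta G\,N_2\Delta z\le z_2N_2\Delta z\Delta N$. For the second part there are two cases. If $z_1\le2\Delta z$, then
\[
\Delta G\,z_1\Delta N\le\tfrac12(\Delta G)^2+\tfrac12z_1^2(\Delta N)^2\le\tfrac12(\Delta G)^2+z_1N_2\Delta z\Delta N.
\]
If $z_1>2\Delta z$, then $\Delta G\,z_1\Delta N\le z_2\Delta z\,z_1N_2\le\frac12y_1w_2$. Moreover,
\[
(z_1+z_2)N_2\Delta z\Delta N\le\Delta y\,\Delta(N^2)\le\tfrac12\Delta\phi\,\Delta\Omega.
\]
So in both cases $2\Delta G\Delta w\le(\Delta G)^2+\Delta\phi\Delta\Omega+y_1w_2$.

Now let $x_1\le x_2$ be the ordered absolute values of two independent samples from $\langle\cdot\rangle$. Then $[F,\tilde F]=\frac12E\Delta F\Delta\tilde F$ for even $F,\tilde F$, and $Ey_1w_2\le2\bar y\bar w$. Therefore
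\begin{equation}
[G,w]\le\tfrac12[G,G]+\tfrac12[\phi,\Omega]+\tfrac12\bar y\bar w.\label{eq:Gw}
\end{equation}

\emph{Step 3: conclusion.} We have $\frac12[G,G]-[G,J]+2[J,J]\ge0$ by the Cauchy--Schwarz inequality, and $[2w-c,J]\ge0$ by monotonicity. Thus (\ref{eq:identity}) and (\ref{eq:Gw}) give
\[
\tfrac12\Sch\Gamma\ge(\bar y+2\bar\phi)(\bar y+\tfrac12\bar w)=\tfrac12(\bar c+5\bar\phi)(\bar y+\tfrac12\bar w).
\]
The last factor is positive because $z_x>0$ and $w\ge0$. The variable $C(t,X_t)$ is not constant, so $\bar c=\gamma EC^3/EC^2>\gamma\sqrt{\Gamma'}$. The hypothesis says that $5\bar\phi\ge-\gamma\sqrt{\Gamma'}$. Hence $\bar c+5\bar\phi>0$.
\end{proof}

For the rest of this subsection we assume that
\begin{equation}
s=+1,\qquad\text{or}\qquad s=-1\ \text{ and }\ \alpha\ge25.\label{eq:hyp}
\end{equation}
We construct a trial measure for Theorem \ref{thm:OAI}. Given $\mu$, put
\[
a(q)=R_0'(D(q)\wedge v_*),\qquad \theta(q)=\int_0^qa.
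\]
The function $a$ is continuous and lies between two positive constants that do not depend on $\mu$. Let $\nu$ be the image of $\mu$ under $\theta$, and let $g=\Gamma\circ\theta$ with $\Gamma$ computed from $\nu$.

\begin{lemma}\label{lem:fix}
Assume (\ref{eq:hyp}). For every $\beta>0$ there are $\mu$ and $\hat q\in[0,1)$ such that $\supp\mu=[0,\hat q]$, $D\le v_*$ on $[0,1]$, and
\begin{equation}
g(q)=q,\qquad EC(\theta(q),X_{\theta(q)})=D(q)\qquad\text{for all }q\in\supp\mu.\label{eq:self}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda_\mu(q)=\int_q^1(g(r)-r)\,dr$. The map $\mu\mapsto\Lambda_\mu$ is continuous from the weak topology to the uniform norm. Assign to $\mu$ the set of probability measures carried by the minimizers of $\Lambda_\mu$. This correspondence has nonempty convex values and a closed graph. By the Kakutani--Fan--Glicksberg theorem it has a fixed point, which we take as $\mu$.

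The function $\Lambda_\mu$ is $C^2$, with $\Lambda_\mu'(0)=0$ and $\Lambda_\mu'(1)>0$. So $1$ is not a minimizer, and
\begin{equation}
g(q)=q,\qquad g'(q)\le1\qquad\text{on }\supp\mu.\label{eq:opt}
\end{equation}
Now (\ref{eq:self}) follows from (\ref{eq:EC}) and (\ref{eq:DS}).

Suppose that $q_0=\min\supp\mu>0$. On $(0,q_0)$ the function $a$ is constant, and on $(0,\theta(q_0))$ we have $\Gamma''=EC_x^2>0$. So $g$ is strictly convex on $[0,q_0]$. Since $g(0)=0$ and $g(q_0)=q_0$, this forces $g'(q_0)>1$, contrary to (\ref{eq:opt}). Hence $0\in\supp\mu$, and
\[
1\ge g'(0)=a(0)C(0,0)^2=a(0)D(0)^2.
\]
If $D(0)>v_*$, the right side equals $D(0)^2/v_*^2>1$. So $D\le D(0)\le v_*$, and
\begin{equation}
a(q)^{-1/2}=\frac{1-s\beta D(q)}{\beta\sqrt\alpha}.\label{eq:a}
\end{equation}

It remains to exclude an interval $(q_1,q_2)$ that has both endpoints in $\supp\mu$ and carries no mass. On such an interval $\zeta$ equals a constant $\gamma>0$. By (\ref{eq:opt}), $g'$ has average one on it and is at most one at its ends. So $g'$ attains its maximum at an interior point $q$, where $g'\ge1$, $g''=0$ and $g'''\le0$. In particular $\Sch g(q)\le0$.

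By (\ref{eq:a}), $a^{-1/2}$ is affine on $(q_1,q_2)$ with slope $s\gamma/\sqrt\alpha$. Thus $\theta$ is a M\"obius map there, and the chain rule for Schwarzian derivatives gives $\Sch g(q)=a(q)^2\Sch\Gamma(t)$ with $t=\theta(q)$. The equation $g''(q)=0$ reads
\[
\frac{\Gamma''(t)}{\Gamma'(t)}=-\frac{a'(q)}{a(q)^2}=\frac{2s\gamma}{\sqrt{\alpha\,a(q)}},
\]
and $g'(q)\ge1$ reads $a(q)^{-1/2}\le\Gamma'(t)^{1/2}$. Under (\ref{eq:hyp}) these imply $\Gamma''(t)\ge-\frac25\gamma\Gamma'(t)^{3/2}$. Lemma \ref{lem:sch} then gives $\Sch g(q)>0$, a contradiction.
\end{proof}

We now evaluate the functional of Theorem \ref{thm:OAI} at this $\mu$. Take $h=\theta\circ p$. Then $\Gamma(h)=p$, so (\ref{eq:tangent}) gives
\begin{equation}
S(\mu)\le\ell(h)+\frac12\int q\theta(q)\,\mu(dq)=\ell(h)+\frac12\int_0^{\hat q}a\,(1-D-q\zeta)\,dq.\label{eq:S1}
\end{equation}
The equality uses Fubini's theorem and $\int_{(q,1]}q'\mu(dq')=1-D(q)-q\zeta(q)$. Let $\tau=\theta(\hat q)$. By It\^o's formula,
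\[
\ell(h)=E\log\cosh X_\tau-\frac\tau2-\frac12\int_0^\tau\gamma\Gamma\,dt,\qquad
E(X_\tau\tanh X_\tau)=\int_0^\tau(\gamma\Gamma+EC)\,dt.
\]
Use $\log\cosh x\le x\tanh x$, substitute $t=\theta(q)$, and apply (\ref{eq:self}). This gives $\ell(h)\le\int_0^{\hat q}a\,(D+\frac12q\zeta-\frac12)\,dq$. With (\ref{eq:S1}) we get $S(\mu)\le\frac12\int_0^{\hat q}aD$.

Below, implied constants depend only on $\alpha$. We have $1-\hat q=D(\hat q)\le v_*=O(1/\beta)$, and $R=R_0=O(\beta)$ on $[0,v_*]$. Theorem \ref{thm:OAI} therefore yields
\begin{equation}
f_s\le\frac12\int_0^{\hat q}\big(R_0(D)+DR_0'(D)\big)dq+O(1)=\frac{s\beta}2\int_0^{\hat q}\frac{\alpha\,dq}{(1-s\beta D)^2}+O(1).\label{eq:fbound}
\end{equation}

To connect this integral with $\cK$ we change time. Suppose that $M_t=\int_0^t\sigma\,dW$ is bounded by one for $0\le t<T\le\infty$. Suppose also that $\Theta(t)=EM_t^2$ is a $C^1$ map of $[0,T)$ onto $[0,1)$ with $\Theta'>0$. Then $\tilde W_{\Theta(t)}=\int_0^t\sqrt{\Theta'}\,dW$ defines a Brownian motion that generates the time-changed filtration. The process $u_{\Theta(t)}=\sigma_t/\sqrt{\Theta'(t)}$ has second moment one. Its integral against $\tilde W$ is $\lim_{t\to T}M_t$, which is bounded by one and has second moment one, and so has modulus one. Hence
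\begin{equation}
k(\Theta(t))=E\sigma_t/\sqrt{\Theta'(t)}\quad\text{defines an element $k$ of }\cK.\label{eq:timechange}
\end{equation}

Apply this with $M_t=B(t,X_t)$, $\sigma=C$ and $\Theta=\Gamma$. For $q<\hat q$, (\ref{eq:self}) gives $\Gamma'(\theta(q))=1/a(q)$ and $k(q)=\sqrt{a(q)}\,D(q)$. By (\ref{eq:a}),
\[
\sqrt\alpha+sk(q)=\frac{\sqrt\alpha}{1-s\beta D(q)}.
\]
So (\ref{eq:sandwich}) and (\ref{eq:fbound}) give
\begin{equation}
se_s^2\le s\|\sqrt\alpha+sk\|^2+O(1/\beta).\label{eq:almost}
\end{equation}
The next lemma records the outcome.

\begin{lemma}\label{lem:main}
We have $e_+(\alpha)\le d_+(\alpha)$ for all $\alpha>0$, and $e_-(\alpha)\ge d_-(\alpha)$ for all $\alpha\ge25$.
\end{lemma}
\begin{proof}
Since $sk\in\cK$, the right side of (\ref{eq:almost}) is at most $sd_s^2+O(1/\beta)$. Let $\beta\to\infty$.
\end{proof}

\subsection{Lower-bounding ground state energy of the positive Hopfield form}
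\label{sec:poslb}

For each $k\in\cK$, Lemma \ref{lem:alg} in Section \ref{sec:alg} constructs $\x\in\cX$ with $\|H\x\|_2/\sqrt n$ arbitrarily close to $\|\sqrt\alpha+k\|$. Hence $e_+\ge d_+$, and with Lemma \ref{lem:main}
\begin{equation}
e_+(\alpha)^2=d_+(\alpha)^2=\sup_{k\in\cK}\Big(\alpha+2\sqrt\alpha\int_0^1k+\|k\|^2\Big).\label{eq:posformula}
\end{equation}
To make this explicit we need four properties of $\cK$.

\begin{lemma}\label{lem:K}
Let $k_0(t)=\sqrt{\cos(\pi t/2)}$, so that $\|k_0\|^2=2/\pi$ and $\int k_0=\kappa$.
\begin{enumerate}
\item[(i)] We have $k_0\in\cK$, and $\|k\|^2\le2/\pi$ for all $k\in\cK$.
\item[(ii)] If $k_j\in\cK$ and $\|k_j\|^2\to2/\pi$, then $\limsup_j\int k_j\le\kappa$.
\item[(iii)] For all $k\in\cK$ and all constants $r\in[0,1]$, $\|r-k\|\ge r^3/12$.
\item[(iv)] We have $\sup_{k\in\cK}\int k=\xi_{SK}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k_t=Eu_t$ with $u\in\cU$, write $M_t=\int_0^tu\,dW$. If $k\ne0$, write $Z_t=\|k\|^{-1}\int_0^tk\,dW$. Then $EM_t^2=t$, the variable $Z_1$ is standard normal, and $EM_1Z_1=\|k\|$. Let ${\cal F}_t$ be the filtration of $W$. We use the fact that the signs of two standard normals with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$.

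(i) We have $\|k\|\le E|Z_1|=\sqrt{2/\pi}$. Next, the martingale $E(\sign W_1|{\cal F}_t)=\int_0^t\sigma\,dW$ has second moment $\Theta(t)=\frac2\pi\arcsin t$. Since $E(W_t\sign W_1)=t\sqrt{2/\pi}$, we have $E\sigma_t=\sqrt{2/\pi}$. So (\ref{eq:timechange}) produces the function with value $(1-t^2)^{1/4}$ at $\Theta(t)$, which is $k_0$.

(ii) Along the sequence,
\[
2E\big(|Z_1|;\,M_1\ne\sign Z_1\big)=\sqrt{2/\pi}-\|k_j\|\to0.
\]
As $Z_1$ is standard normal, $M_1-\sign Z_1\to0$ in $L^2$. Conditioning on ${\cal F}_t$ and comparing second moments gives $\frac2\pi\arcsin(EZ_t^2)\to t$. Thus $\int_0^tk_j^2\to\frac2\pi\sin\frac{\pi t}2=\int_0^tk_0^2$ for every $t$, and so $k_j^2\to k_0^2$ weakly. For $\eta>0$, integrate the inequality $2k_j\le k_j^2/(k_0+\eta)+k_0+\eta$. This gives $\limsup_j\int k_j\le\kappa+\eta/2$.

(iii) Let $\epsilon=(r/2)^4$ and $Y=M_1-M_{1-\epsilon}$. Then $EY^2=\epsilon$ and $E|Y|=E(1-M_1M_{1-\epsilon})=\epsilon$, so $E|Y|^{4/3}\le\epsilon$. Put $\rho^2=\int_{1-\epsilon}^1k^2$. H\"older's inequality gives
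\[
\rho^2=E\Big(Y\int_{1-\epsilon}^1k\,dW\Big)\le\epsilon^{3/4}\,3^{1/4}\rho.
\]
Hence $\|r-k\|\ge r\sqrt\epsilon-\rho\ge(2-3^{1/4})r^3/8\ge r^3/12$.

(iv) The inequality $\le$ is Lemma \ref{lem:SK} in Section \ref{sec:alg}. For the reverse, (\ref{eq:old}), (\ref{eq:posformula}) and (i) give $(\sqrt\alpha+\xi_{SK})^2\le\alpha+2\sqrt\alpha\sup_k\int k+2/\pi$. Let $\alpha\to\infty$.
\end{proof}

Our results on the positive form are collected in the following theorem.

\begin{theorem}\label{thm:pos}
For every $\alpha>0$,
\[
e_+(\alpha)=d_+(\alpha)=\sqrt{\alpha+2b(\alpha)\sqrt\alpha+2/\pi},
\]
where $b$ is nondecreasing, $b(0+)=\kappa$ and $b(\infty)=\xi_{SK}$. In particular (\ref{eq:newpos}) holds with optimal constants, and
\[
e_+(\alpha)=\sqrt{2/\pi}+\kappa\sqrt{\pi/2}\,\sqrt\alpha+o(\sqrt\alpha)\quad\text{as }\alpha\to0,\qquad \kappa\sqrt{\pi/2}=0.9559\ldots.
\]
Moreover, $e_+(\alpha)-\sqrt\alpha$ is a convex function of $\sqrt\alpha$ that decreases strictly from $\sqrt{2/\pi}$ to $\xi_{SK}$.
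\end{theorem}

\begin{proof}
By (\ref{eq:posformula}),
\[
b(\alpha)=\sup_{k\in\cK}\Big(\int k-\frac{2/\pi-\|k\|^2}{2\sqrt\alpha}\Big).
\]
By parts (i) and (iv) of Lemma \ref{lem:K}, $b$ is nondecreasing, is at least $\kappa$, and tends to $\xi_{SK}$. Any $k$ for which the bracket is nonnegative has $2/\pi-\|k\|^2\le2\sqrt\alpha$. So (ii) gives $b(0+)=\kappa$, and the expansion follows.

The function $r\mapsto\sup_k\|r+k\|-r$ is convex, and it tends to $\xi_{SK}$ as $r\to\infty$. If $\int k\ge0$, then (iii) gives
\[
\|r+k\|^2=\Big(r+\int k\Big)^2+\Big\|k-\int k\Big\|^2\ge\Big(r+\int k\Big)^2+\frac1{144}\Big(\int k\Big)^6.
\]
By (iv) the function therefore stays strictly above its limit. A convex function with this property is strictly decreasing.
\end{proof}

\section{Negative Hopfield form}
\label{sec:neg}

For the negative form, Lemma \ref{lem:main} applies only when $\alpha\ge25$. We reach smaller $\alpha$ by comparing different values of $\alpha$.

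\subsection{Lower-bounding ground state energy of the negative Hopfield form}
\label{sec:neglb}

For $\alpha\ge25$, Lemma \ref{lem:main}, Lemma \ref{lem:K}(iv) and the symmetry of $\cK$ give
\begin{equation}
e_-(\alpha)\ge d_-(\alpha)\ge\inf_{k\in\cK}\Big(\sqrt\alpha+\int k\Big)=\sqrt\alpha-\xi_{SK}.\label{eq:neglarge}
\end{equation}

\begin{lemma}\label{lem:mono}
The function $\sqrt\alpha-e_-(\alpha)$ is nondecreasing on $(0,\infty)$. Consequently $e_-(\alpha)\ge\sqrt\alpha-\xi_{SK}$ for every $\alpha>0$.
\end{lemma}

\begin{proof}
Let $\alpha<\alpha_1$, $\delta=\sqrt{\alpha_1}-\sqrt\alpha$ and $e_1=e_-(\alpha_1)$. We must show that $e_-(\alpha)\ge e_1-\delta$, so we may assume $e_1>\delta$. For $L>0$ put $\beta_1=L/e_1$ and $\beta=L/(e_1-\delta)$. Then $1/\beta_1=1/\beta+\delta/L$, and the Cauchy--Schwarz inequality gives
\[
\frac{\alpha_1}{v+1/\beta_1}\le\frac{\alpha}{v+1/\beta}+L\delta\qquad(v\ge0).
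\]
With $s=-1$, this says that $R_0$ for $(\alpha,\beta)$ is at most $L\delta$ plus $R_0$ for $(\alpha_1,\beta_1)$. The function $R_0(v)+1/v$ decreases for $v<v_*$ and increases for $v>v_*$. Hence
\[
R(v)+1/v=\min_{0<v'\le v}\big(R_0(v')+1/v'\big),
\]
and the same comparison holds for $R$. Since $S$ and $D$ do not depend on $(\alpha,\beta)$, Theorem \ref{thm:OAI} gives $f_-(\alpha,\beta)\le f_-(\alpha_1,\beta_1)+L\delta/2$. Divide by $L/2$, use (\ref{eq:sandwich}), and let $L\to\infty$. We get $-e_-(\alpha)^2/(e_1-\delta)\le-e_1+\delta$, as required. The second claim now follows from (\ref{eq:neglarge}).
\end{proof}

\subsection{Upper-bounding ground state energy of the negative Hopfield form}
\label{sec:negub}

Lemma \ref{lem:alg} and parts (i) and (iv) of Lemma \ref{lem:K} give, for every $\alpha>0$,
\begin{equation}
e_-(\alpha)^2\le d_-(\alpha)^2=\inf_{k\in\cK}\Big(\alpha-2\sqrt\alpha\int k+\|k\|^2\Big)\le\alpha-2\xi_{SK}\sqrt\alpha+\frac2\pi.\label{eq:negub}
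\end{equation}
For small $\alpha$ the first inequality is strict. To see this we recall the threshold of the symmetric binary perceptron. It was obtained in \cite{APZ,PX} under an analytic hypothesis that was then verified in \cite{ALS}.

\begin{theorem}(\cite{APZ,PX,ALS})\label{thm:SBP}
Let $Z$ be standard normal and let $\lambda>0$ satisfy $P(|Z|\le\lambda)>2^{-1/\alpha}$. Then with probability tending to one there is an $\x\in\cX$ with $\|H\x\|_\infty\le\lambda$.
\end{theorem}

For $\lambda\le1$ we have $P(|Z|\le\lambda)\ge0.68\lambda$. So for $\alpha\le1/8$ we may take $\lambda=2^{1-1/\alpha}$. In this range $2^{1/\alpha}>24/\alpha$, and Lemma \ref{lem:K}(iii) gives
\begin{equation}
e_-(\alpha)\le2^{1-1/\alpha}\sqrt\alpha<\alpha^{3/2}/12\le d_-(\alpha).\label{eq:fail}
\end{equation}
Our results on the negative form are collected in the following theorem.

\begin{theorem}\label{thm:neg}
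The bounds (\ref{eq:newneg}) hold for every $\alpha>0$, and $\sqrt\alpha-e_-(\alpha)$ is nondecreasing with limit $\xi_{SK}$. We always have $e_-(\alpha)\le d_-(\alpha)$. Equality holds for $\alpha\ge25$, and the inequality is strict for $\alpha\le1/8$.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem:main} and \ref{lem:mono} with (\ref{eq:negub}) and (\ref{eq:fail}). Both sides of (\ref{eq:newneg}) are $\sqrt\alpha-\xi_{SK}+O(\alpha^{-1/2})$ as $\alpha\to\infty$. This gives the limit, and it shows that $\xi_{SK}$ is optimal on both sides.
\end{proof}

The lower bound in (\ref{eq:newneg}) is of most use for large $\alpha$. At $\alpha=1$ the bound $0.3202$ of \cite{StoLift} is better.

\section{Algorithmic aspects of Hopfield forms}
\label{sec:alg}

We now turn an element of $\cU$ into an algorithm. The scheme is a version of incremental message passing \cite{Mon,AMS,MZ}. We orthogonalize explicitly, which allows a short direct analysis.

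\subsection{An iterative algorithm for the positive and the negative Hopfield forms}
\label{sec:algit}

Fix $u\in\cU$, its mean function $k$, and $\eta>0$. For an integer $K$ let $Z_j=\sqrt K(W_{j/K}-W_{(j-1)/K})$. Simple processes are dense among progressively measurable ones. So for arbitrarily large $K$ there are bounded Lipschitz functions $\psi_j(Z_1,\dots,Z_{j-1})$, $1\le j\le K$, such that the process equal to $\psi_j$ on $(\frac{j-1}K,\frac jK]$ is within $\eta$ of $u$ in $L^2(dt\times P)$. We may take $E\psi_j^2=1$, because $Eu_t^2=1$ and normalizing at most doubles the error. The step function with values $E\psi_j$ is then within $\eta$ of $k$. By It\^o's isometry,
\begin{equation}
E(|M'|-1)^2\le\eta^2,\qquad\text{where }M'=K^{-1/2}\sum_{j=1}^K\psi_jZ_j.\label{eq:Mprime}
\end{equation}

The algorithm starts from $\bv_0=(1,\dots,1)^T/\sqrt n$. For $j=1,\dots,K$ it does the following.
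\begin{enumerate}
\item Project $H\bv_{j-1}$ onto the orthogonal complement of $\y_1,\dots,\y_{j-1}$ and normalize. Call the result $\y_j$.
\item Project $H^T\y_j$ onto the orthogonal complement of $\bv_0,\dots,\bv_{j-1}$. Call the result $\g_j$.
\item Form $\bd_j=\psi_j(\g_1,\dots,\g_{j-1})\g_j/\sqrt n$, coordinate by coordinate. Project $\bd_j$ onto the orthogonal complement of $\bv_0,\dots,\bv_{j-1}$ and normalize. Call the result $\bv_j$.
\end{enumerate}
It then forms $\x'=K^{-1/2}\sum_{j=1}^K\bv_j$ and returns $\hat\x=\sign(\x')/\sqrt n$. For the analysis we also define $\y_{K+1}$ by step 1.

Reveal $H\bv_0,H^T\y_1,H\bv_1,H^T\y_2,\dots$ in this order. Each query vector is determined by the earlier answers. Given those answers, the block of $H$ between the orthogonal complements of the earlier queries is still standard Gaussian. This has two consequences. First, the component of $H\bv_j$ orthogonal to $\y_1,\dots,\y_j$ has norm $\sqrt m+O_P(1)$. Second, we can add independent Gaussians in the $j$ missing directions of $\g_j$ to obtain i.i.d.\ standard normal vectors $\tilde\g_1,\dots,\tilde\g_K$ with $\|\g_j-\tilde\g_j\|_2=O_P(1)$.

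The functions $\psi_j$ are bounded and Lipschitz, and $\|\tilde\g_j\|_\infty=O_P(\sqrt{\log n})$. So replacing every $\g_i$ by $\tilde\g_i$ changes $\bd_j$ by $o_P(1)$ in norm. By the law of large numbers, the Gram matrix of $\bv_0,\bd_1,\dots,\bd_K$ tends to the identity. Hence $\|\bv_j-\bd_j\|_2=o_P(1)$. The law of large numbers now also gives, in probability,
\begin{equation}
\frac{\g_i^T\bv_j}{\sqrt n}\to\delta_{ij}E\psi_j\quad(1\le i\le j),\qquad \|\hat\x-\x'\|_2^2\to E(|M'|-1)^2.\label{eq:lln}
\end{equation}

For $i\le j$ the vector $\bv_j$ is orthogonal to $\bv_0,\dots,\bv_{i-1}$, so $\y_i^TH\bv_j=\g_i^T\bv_j$. Therefore
\[
H\bv_j/\sqrt n=(E\psi_j)\y_j+\sqrt\alpha\,\y_{j+1}+o_P(1),
\]
and summing over $j$ gives
\begin{equation}
\frac{H\x'}{\sqrt n}=\frac1{\sqrt K}\sum_{j=1}^K(\sqrt\alpha+E\psi_j)\y_j+\sqrt{\frac\alpha K}\,(\y_{K+1}-\y_1)+o_P(1).\label{eq:Hx}
\end{equation}
This leads to the following guarantee.

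\begin{lemma}\label{lem:alg}
Let $\alpha>0$, $k\in\cK$ and $\epsilon>0$. There is an algorithm that uses a bounded number of multiplications by $H$ and $H^T$, together with $O(n)$ further operations, and returns $\hat\x\in\cX$ such that
\[
\lim_{n\to\infty}P\Big(\Big|\frac{\|H\hat\x\|_2}{\sqrt n}-\|\sqrt\alpha+k\|\Big|\le\epsilon\Big)=1.
\]
\end{lemma}

\begin{proof}
The $\y_j$ are orthonormal, and the operator norm of $H/\sqrt n$ tends to $1+\sqrt\alpha$. By (\ref{eq:Mprime}), (\ref{eq:lln}) and (\ref{eq:Hx}), the difference is at most $(2+\sqrt\alpha)\eta+\sqrt{2\alpha/K}+o_P(1)$. Take $\eta$ small and $K$ large.
\end{proof}

Combined with Theorems \ref{thm:pos} and \ref{thm:neg}, the lemma shows that with high probability one can come within any fixed relative error of the optimum in time $O(n^2)$. This holds for the positive form at every $\alpha$ and for the negative form at every $\alpha\ge25$. At $\alpha=1$ the explicit choices $k=\pm k_0$ already guarantee at least $1.7782$ for the positive form and at most $0.3334$ for the negative form. The algorithms analyzed in \cite{Sto13} give $1.5958$ and $0.55$.

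\subsection{The same iteration for the SK form}
\label{sec:algsk}

Run the iteration on the GOE matrix $A$. Omit step 1, and use $A\bv_{j-1}$ in place of $H^T\y_j$ in step 2. This is essentially Montanari's algorithm \cite{Mon}.

Given $A\bv_0,\dots,A\bv_{j-2}$, the compression of $A$ to the orthogonal complement of $\bv_0,\dots,\bv_{j-2}$ is again GOE. So $\g_j$ is conditionally standard normal on the complement of $\bv_0,\dots,\bv_{j-1}$, and (\ref{eq:lln}) holds as before. Also $\bv_j^TA\bv_j=O_P(1)$, and $\bv_j^TA\bv_i=\g_{i+1}^T\bv_j$ for $i<j$. Hence
\begin{equation}
\frac{(\x')^TA\x'}{2\sqrt n}\to\frac1K\sum_{j=2}^KE\psi_j\quad\text{in probability}.\label{eq:SKval}
\end{equation}

\begin{lemma}\label{lem:SK}
Every $k\in\cK$ satisfies $\int_0^1k\le\xi_{SK}$.
\end{lemma}

\begin{proof}
The vectors $\x'$ and $\hat\x$ have norm one, and the operator norm of $A/\sqrt n$ tends to $2$. So replacing $\x'$ by $\hat\x$ changes the left side of (\ref{eq:SKval}) by at most $2\eta+o_P(1)$. By Gaussian concentration, $\max_{\x\in\cX}\x^TA\x/(2\sqrt n)\to\xi_{SK}$ in probability. Thus $\xi_{SK}\ge\int k-3\eta-1/K$. Let $\eta\to0$ and $K\to\infty$.
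\end{proof}

\section{Conclusion}
\label{sec:conc}

We expressed the ground state energy of the positive Hopfield form as $\sup_{k\in\cK}\|\sqrt\alpha+k\|$. In these terms the upper bound of \cite{Sto13} is the triangle inequality and the lower bound is Jensen's inequality. Expanding the square gives the much closer bounds (\ref{eq:newpos}), because the function $k_0$ maximizes $\|k\|$ exactly and maximizes $\int k$ up to about $0.0004$. For the negative form we obtained the optimal constant in the lower bound for all $\alpha$, and an exact formula with a matching algorithm for $\alpha\ge25$.

We do not know for which $\alpha$ between $1/8$ and $25$ the identity $e_-=d_-$ holds. The number $25$ comes from the constant $\frac25$ in Lemma \ref{lem:sch}, and we do not expect it to be optimal. For $\alpha\le1/8$ we showed that the values reached by Lemma \ref{lem:alg} stay away from the optimum, but we make no claim about other algorithms. All results are for Gaussian patterns. The free energy of the positive form is known to depend on the law of the patterns \cite{ABCHIM}, so binary patterns need a separate treatment.

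\end{document}
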